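# Distributed Estimation, Optimal Summaries and Higher-Order Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ is split over $d$ machines. Each sends one summary to a fusion center, which tries to reproduce the global maximum likelihood estimate (MLE). For fixed $d$ and curved exponential families, Liu and Ihler (2014) identified $\gamma^2(d-1)/n^2$ as the smallest mean square error of a combination of local MLEs, where $\gamma$ is Efron's curvature, and showed that KL-averaging attains it. We determine the exact asymptotic error for any number of machines, for longer summaries, and for general smooth families. The only growth condition is $n/d\to\infty$. With $K$ numbers per machine the optimal error is $\gamma_{r,K}^2(d-1)^r/n^{r+1}$, for an explicit order $r$ and higher-order curvature $\gamma_{r,K}$. The lower bound covers every summary that is $K$-dimensional to first order. Two standard methods miss this optimum. KL-averaging can be suboptimal once $d$ is of order $n^{2/3}$. Sending Taylor coefficients at the local MLE costs a factor $(2r-1)!!/r!$ for a scalar parameter, however they are combined.

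## 1 Introduction

When data are held at many sites, it is often practical to contact each site only once. Two decisions then determine the accuracy of the result: what the sites send, and how the center combines it.

Liu and Ihler (2014) studied the second decision when a fixed number of sites send their local MLEs. Their main result (Theorems 4.4 and 4.6) says that the best mean square distance to the global MLE, in the Fisher metric, is $\gamma^2(d-1)/n^2+o(n^{-2})$. It leaves open what happens when $d$ grows, and how much a different or longer summary can gain.

We answer both questions with one formula. If each site sends $K$ numbers, the optimal error is
$$
\frac{(d-1)^r}{n^{r+1}}\big(\gamma_{r,K}^2+o(1)\big),\qquad\text{uniformly in }d\ge2 .
$$
Here $r$ is the highest order up to which the derivatives of the log-likelihood span at most $K$ dimensions. When $K$ is the dimension of the parameter, this is the formula of Liu and Ihler, now valid for every $d$. It is attained by a calibrated KL average, while the plain KL average has an extra error that we determine. For larger $K$, the optimal summary consists of derivatives of a slightly *smoothed* log-likelihood.

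**Related Work.** KL-averaging goes back to Merugu and Ghosh (2003), and Han and Liu (2016) reduced its Monte Carlo error. Zhang et al. (2013) and Rosenblatt and Nadler (2016) analyzed linear averaging with growing $d$. Longer one-shot summaries are usually Taylor coefficients, of second order in Lin and Xi (2011) and Jonker et al. (2024), and of higher order in Montagnani et al. (2026) and J. Zhang (2026). The last paper also allows site-specific nuisance parameters. To our knowledge, the exact constants and the optimal summaries were not known.

For a single sample, Fisher (1925) proposed recovering information from higher derivatives at the MLE. Suzuki (1978) proved higher-order sufficiency of such statistics, and Amari (1985, 1987) expressed their information through higher-order curvatures. Our curvature is built from the same residual tensors. Marriott and Vos (2004) used Karhunen–Loève expansions to improve on the classical summaries. Orthogonal polynomials also appear in the summaries of Huggins et al. (2017) and in the analysis of Gaussian variational inference by Katsevich and Rigollet (2024). Our calibration step is the familiar centering of an estimating equation (McCullagh and Tibshirani, 1990; Gouriéroux et al., 1993).

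## 2 Problem Setting

An i.i.d. sample from $p(x|\theta)$, $\theta\in\Theta\subset\mathbb R^q$, is split into blocks $X^1,\dots,X^d$ of size $m=n/d$. All limits are taken as $m\to\infty$, with $d=d(m)\ge2$ **arbitrary**. Our error terms are therefore uniform in $d$.

Write $\ell(\theta)=\log p(x|\theta)$, $s=\nabla\ell$, and $I_\theta$ for the Fisher information. For a function $w(x)$, let $P_\theta w$ be its expectation and $\mathbb P_kw$ its average over $X^k$. The global and local MLEs are $\hat\theta^{\rm mle}$ and $\hat\theta^k$. Ties are always broken measurably. We assume throughout:

**(A1)** $\Theta$ is compact and convex, and the sample space is standard Borel. The densities, taken with respect to a measure $\mu$, are positive, identifiable and $C^\infty$ in $\theta$ on a neighborhood of $\Theta$, and $I_\theta\succ0$. With suprema over that neighborhood,
$$\int\sup_\theta|\nabla^j\ell(\theta)|^c\,\sup_\theta p(x|\theta)\,d\mu<\infty\qquad(j\ge1,\ c\ge0).$$

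This includes compact convex pieces of regular curved exponential families, and families such as the Cauchy. Where stated, we also assume that the data are continuous:

**(A2)** The sample space is a connected open subset of a Euclidean space, $\mu$ is Lebesgue measure, and $\ell$ is jointly $C^\infty$ in $(\theta,x)$.

Fix an interior point $\theta^*$. We use linear coordinates in which $I_{\theta^*}$ is the identity $\mathbf 1$, so that $|\cdot|$ is the Fisher norm. This only simplifies formulas; the procedures do not need it. Tensors carry the Frobenius norm.

Every machine applies the same measurable map, which may depend on $m$ and $d$, and sends $T^k=T(X^k)$. The center returns $\hat\theta^f=f(T^1,\dots,T^d)$. For $T^k=\hat\theta^k$, the KL average is
$$\hat\theta^{\rm KL}=\arg\min_\theta\sum_k{\rm KL}\big(p(\cdot|\hat\theta^k)\,\|\,p(\cdot|\theta)\big).$$
In the interior it solves $d^{-1}\sum_kP_{\hat\theta^k}s(\theta)=0$. This equation has a small bias that does not shrink as machines are added. Removing it gives
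$$
\textit{Calibrated KL-Averaging:}\qquad \frac1d\sum_kP_{\hat\theta^k}s(\theta)=\mathbb E_\theta\big[P_{\hat\theta^1}s(\theta)\big].\tag{1}
$$
The right side depends only on the model and $m$, so it requires no communication.

## 3 Smoothed Summaries and Calibrated Combination

We now extend (1) to longer summaries. The center needs each local score at the global MLE. Seen from machine $k$, that point is approximately Gaussian around $\hat\theta^k$ with covariance $\sigma^2I^{-1}$, where
$$\sigma^2=\frac1m-\frac1n=\frac{d-1}{n}.$$
Under a Gaussian weight, the best polynomial approximation is the Hermite expansion. Its coefficients are derivatives of a Gaussian smoothing.

**Definition 3.1.** Let $V_j(t)$ be the span of the centered derivatives $\partial^\alpha\ell(t)$, $1\le|\alpha|\le j$, in the space $L_0^2(P_t)$ of mean-zero square-integrable functions. Put $K_j=\dim V_j(\theta^*)$. We call $\theta^*$ *regular of order $r$* if $\dim V_j(t)$ is constant near $\theta^*$ for each $j\le r$.

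Ranks are lower semicontinuous, so regular points form a dense open set. Every interior point is regular of order one, with $K_1=q$.

Fix $r\ge1$ and $K$ with $K_r\le K\le K_{r+1}$. Choose a set $B$ of multi-indices of order at most $r$ such that, for each $j\le r$, those of order at most $j$ give a basis of $V_j(\theta^*)$. Choose also linear maps $M_t$ from tensors of order $r+1$ to $\mathbb R^{K-K_r}$, smooth in $t$; Section 4.1 specifies them. If $K=K_r$ and the derivatives are linearly independent, there is nothing to choose.

**Local step.** Fix $\tau\in[0,1/m]$. Let $\mathcal L_t=\sum_{i,j}(I_t^{-1})_{ij}\partial_i\partial_j$, with coefficients frozen at $t$. For $1\le|\alpha|\le r+1$ define
$$
g_{t,\alpha}=\sum_{i\ge0:\ |\alpha|+2i\le r+1}\frac{\tau^i}{2^i\,i!}\,\mathcal L_t^i\,\partial^\alpha\ell(\theta)\Big|_{\theta=t}.\tag{2}
$$
Let $g_t(x)\in\mathbb R^K$ list the functions $g_{t,\beta}$, $\beta\in B$, starting with those of order one, and then $M_t\nabla^{r+1}\ell(t)$. Center all its coordinates under $P_t$.

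Machine $k$ finds the zero $t^k$ of the first $q$ coordinates of $t\mapsto\mathbb P_kg_t$ that is nearest to $\hat\theta^k$. If there is none, or if $\hat\theta^k$ is on the boundary, it takes $t^k=\hat\theta^k$. It sends the $K$ numbers $T^k=(t^k,y^k)$, where $y^k$ consists of the last $K-q$ coordinates of $\mathbb P_kg_{t^k}$.

**Combination step.** From $T=(t,y)$, the center predicts the local score by linear regression:
$$
\psi(\theta;T)=P_ts(\theta)+{\rm Cov}_t\big(s(\theta),g_t\big)\,{\rm Cov}_t(g_t)^{-1}\binom0y .
$$
The second term is dropped if ${\rm Cov}_t(g_t)$ has an eigenvalue below $1/m$. Define
$$
b(\theta)=\mathbb E_\theta\,\psi(\theta;T^1),\qquad \Psi(\theta)=\frac1d\sum_k\psi(\theta;T^k)-b(\theta).
$$
The estimate $\hat\theta^{\rm cal}$ is the zero of $\Psi$ nearest to $\bar t=d^{-1}\sum_kt^k$, or $\bar t$ if there is none.

**Example 3.2.** For $r=1$ and $K=q$, the summary is the local MLE and $\Psi=0$ is equation (1). For $q=1$ and $K=r=2$, a machine solves
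$$(\mathbb P_k-P_t)\Big[\ell'(t)+\frac{\tau}{2I_t}\ell'''(t)\Big]=0$$
and reports the root together with its observed information there.

## 4 Information Loss with $K$ Numbers per Machine

### 4.1 Higher-Order Statistical Curvature

**Definition 4.1.** Let $R$ be the residual of $\nabla^{r+1}\ell(\theta^*)$ after projecting each entry onto the constants and $V_r(\theta^*)$. Regard $R$ as a random vector with $q^{r+1}$ entries, and let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of its covariance. For $K_r\le K\le K_{r+1}$, set
$$
\gamma_{r,K}^2=\frac1{r!}\sum_{i>K-K_r}\kappa_i .
$$

The quantity $\gamma^2=\gamma_{1,q}^2$ is the squared curvature of Efron (1975), in the multiparameter form used by Liu and Ihler. Exactly $K_{r+1}-K_r$ eigenvalues are positive, so $\gamma_{r,K}>0$ when $K_r\le K<K_{r+1}$. Every $K\ge q$ lies in one such range, unless the derivatives of all orders span at most $K$ dimensions.

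From now on, the rows of $M_{\theta^*}$ are the leading $K-K_r$ eigenvectors of ${\rm Cov}(R)$. At a regular point with an eigenvalue gap at that index, one smooth $M$ has the corresponding property throughout a neighborhood.

Let $\tilde R_t$ be the residual of $\nabla^{r+1}\ell(t)$ on the constants and $g_t$ in $L^2(P_t)$, computed with $\tau=0$. At $t=\theta^*$, the covariance of this $g_t$ is nonsingular and
$$P_{\theta^*}|\tilde R_{\theta^*}|^2=r!\,\gamma_{r,K}^2 .\tag{3}$$

### 4.2 Lower Bound

A single real number can encode a whole block in its digits, so a lower bound needs a stable notion of dimension. Ours constrains only the first-order behavior of the summary.

**Definition 4.2.** A sequence of summaries has *rank at most $K$* at $\theta^*$ if there is a subspace $V\subset L^2_0(P_{\theta^*})$ with $\dim V\le K$ such that
$$\mathbb E_{\theta^*}\big[\sqrt m\,\mathbb P_1g\,\big|\,T^1\big]\to0\ \text{ in }L^2\qquad\text{for every }g\in L_0^2(P_{\theta^*})\text{ with }g\perp V .$$

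Under (A2), nondegenerate smooth statistics with $K$ coordinates have rank at most $K$. Lemma D.1 gives the precise statement.

**Theorem 4.3 (Lower Bound).** *Let $K_r\le K\le K_{r+1}$. For any summaries of rank at most $K$ at $\theta^*$, any measurable combinations $f$, and any sequence $d\ge2$,*
$$
\lim_{c\to\infty}\ \liminf_{m\to\infty}\ \sup_{|\theta-\theta^*|\le c/\sqrt m}\ \frac{n^{r+1}}{(d-1)^r}\,\mathbb E_\theta|\hat\theta^f-\hat\theta^{\rm mle}|^2\ \ge\ \gamma_{r,K}^2 .
$$

*Sketch of proof.* Redraw one block conditionally on its summary. The center's answer is unchanged, but the local score changes by an approximate polynomial of degree $r$. This polynomial is evaluated at a Gaussian point that the machine does not know. A small error therefore forces $V\supset V_r(\theta^*)$, and the top Hermite component cannot be cancelled. The full proof is in Appendix E. ∎

The supremum over nearby parameters rules out summaries tuned to a single value of $\theta$.

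### 4.3 Optimal Combination

Our main result shows that the bound is attained.

**Theorem 4.4.** *Let $\theta^*$ be regular of order $r$, let $K_r\le K\le K_{r+1}$, and let $\theta_m\to\theta^*$. The following hold for any sequence $d\ge2$.*

*(1). With $\tau=\sigma^2$,*
$$
\mathbb E_{\theta_m}|\hat\theta^{\rm cal}-\hat\theta^{\rm mle}|^2=\frac{(d-1)^r}{n^{r+1}}\big(\gamma_{r,K}^2+o(1)\big).
$$

*(2). With $\tau=0$, the same holds with $\gamma_{r,K}^2$ replaced by*
$$\tilde\gamma_{r,K}^2=(r!)^{-2}\,\mathbb E\big|\tilde R_{\theta^*}[\xi^{\otimes r}]\big|^2\ \ge\ \gamma_{r,K}^2,$$
*where $\xi\sim\mathcal N(0,\mathbf 1)$ is independent of $x\sim P_{\theta^*}$ and the brackets contract $r$ indices. For $q=1$, $\tilde\gamma^2_{r,K}=\frac{(2r-1)!!}{r!}\gamma_{r,K}^2$.*

*(3). Assume (A2). In both cases the summary has rank at most $K$. Moreover, $\inf_f\mathbb E_{\theta^*}|\hat\theta^f-\hat\theta^{\rm mle}|^2$ has the same expansion as the error of $\hat\theta^{\rm cal}$. The infimum is over all measurable functions of these summaries, including functions that depend on $\theta^*$.*

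For $K=K_r$, the case $\tau=0$ amounts to sending the local MLE and the derivatives there up to order $r$. Parts (2) and (3) show that no combination rule can repair its loss.

The case $r=1$, $K=q$ gives the following.

**Corollary 4.5.** *Under (A2), at every interior $\theta^*$,*
$$
\sup_{d\ge2}\ \Big|\frac{n^2}{d-1}\inf_f\mathbb E_{\theta^*}\big|f(\hat\theta^1,\dots,\hat\theta^d)-\hat\theta^{\rm mle}\big|^2-\gamma^2\Big|\to0 ,
$$
*and the calibrated KL average attains the limit uniformly in $d$.*

The next result measures the cost of omitting the calibration.

**Theorem 4.6.** *For $r=1$ and $K=q$, the limit $b_*=\lim m^2b(\theta^*)$ exists. For any sequence $d\ge2$,*
$$
\mathbb E_{\theta^*}|\hat\theta^{\rm KL}-\hat\theta^{\rm mle}|^2=\frac{d-1}{n^2}\big(\gamma^2+o(1)\big)+\frac{d^4}{n^4}\big(|b_*|^2+o(1)\big).
$$
*Hence, if $b_*\ne0$, KL-averaging attains the optimal constant if and only if $d=o(n^{2/3})$, and its error is $o(1/n)$ if and only if $d=o(n^{3/4})$.*

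Theorems 4.4 and 4.6 are proved in Appendices B–D.

## 5 Examples and Practical Issues

### 5.1 Bivariate Normal on a Curve

Let $x$ be bivariate normal with identity covariance and mean on a smooth curve. Near the true mean, write the curve as $(t,\eta(t))$ with $\eta(t)=\frac c2t^2+\frac{c'}6t^3+\frac{c''}{24}t^4+\cdots$ and $\theta^*=0$. Then $c$ is the curvature, $c'$ is its derivative in arc length, and $P_ts(0)=t$.

If the block mean is $(u,v)$, the local MLE solves $t=u+\eta'(t)(v-\eta(t))$. The homogeneous terms of the solution are
$$
t_1=u,\qquad t_2=cuv,\qquad t_3=c^2uv^2+\tfrac{c'}2u^2v-\tfrac{c^2}2u^3,
$$
$$
t_4=cvt_3+c'uvt_2+\tfrac{c''}6u^3v-\tfrac{3c^2}2u^2t_2-\tfrac{5cc'}{12}u^4 .
$$
Since $u,v$ are independent $\mathcal N(0,1/m)$, only $t_4$ has nonzero mean. The expansion in Appendix C gives
$$b_*=\big(\tfrac32-\tfrac54\big)cc'=\tfrac14cc' .$$
On a noncircular ellipse this vanishes only at the four vertices. Both thresholds of Theorem 4.6 are therefore sharp in the ellipse example of Liu and Ihler.

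### 5.2 Cauchy Location

Put $x-\theta=\tan(\phi/2)$, so that $\phi$ is uniform on $(-\pi,\pi)$. Then $I=1/2$ and
$$
\ell'=\sin\phi,\qquad \ell''=-\tfrac12-\cos\phi-\tfrac12\cos2\phi,\qquad \ell'''=-\tfrac12(3\sin\phi+3\sin2\phi+\sin3\phi).
$$
The residual variances of $\ell''$ and $\ell'''$ are $5/8$ and $5/4$. In Fisher-normalized coordinates they are $5/2$ and $10$. For every $d$ we obtain:

| Summary | Smallest asymptotic error |
|---|---|
| Local MLE | $\frac52(d-1)/n^2$ |
| Local MLE and observed information | $\frac{15}2(d-1)^2/n^3$ |
| The two numbers of Example 3.2, with $\tau=\sigma^2$ | $5(d-1)^2/n^3$ |

### 5.3 Discrete Data

Some condition like (A2) is necessary in Corollary 4.5. The reason is the arithmetic effect that Efron (1975) observed for multinomials.

Let $x_1,x_2$ be independent Poisson variables with means $\theta$ and $\theta+\sqrt2$, where $\theta\in[1,2]$. Then $\gamma>0$. An interior MLE solves
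$$\bar x_1/\theta+\bar x_2/(\theta+\sqrt2)=2 .$$
If two different rational pairs $(\bar x_1,\bar x_2)$ gave the same $\theta$, then $(\theta+\sqrt2)/\theta$ would be rational. The equation would make $\theta$ rational, and then $\sqrt2$ as well. So an interior local MLE determines the sufficient statistic.

For fixed $d$, a measurable combination thus has error smaller than every power of $1/n$. The lower bound of Liu and Ihler, whose proof assumes a conditional limit theorem, therefore also needs such a condition. Our Theorems 4.3, 4.4(1)–(2) and 4.6 do not use (A2).

## 6 Conclusion and Future Directions

The curvature formula for combining local MLEs is the first in a sequence of exact formulas indexed by the length of the summary, and all of them hold uniformly in the number of machines. Calibration removes the restriction on $d$, and smoothing gives the best constant.

Our analysis measures distance to the global MLE and assumes a correct model of fixed dimension. Misspecification, growing dimension, and the cost of simulating $b$ remain to be studied.

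# Appendix

## A Smooth Families

**Notation.** Put $\epsilon=m^{-1/2}$ and $\delta=m^{-1/4}$. Let $U\subsetneq U'$ be small closed balls centered at $\theta^*$. When studying the summaries of Section 3, we take $U'$ so small that $B$ gives bases of the spaces $V_j(t)$ on $U'$, and ${\rm Cov}_t(g_t)^{-1}$ is bounded there for large $m$.

The true parameter is $\theta_0\in U$. For one block we drop the index $k$ and write $\mathbb G=\sqrt m(\mathbb P-P_{\theta_0})$. A bar denotes an average over machines, so $\bar{\mathbb P}$ is the empirical measure of all the data.

We write $Y=\mathcal O(c)$ if $\|Y\|_{L^p}\le C_pc$ for every finite $p$, uniformly in large $m$ and in $d,\tau,\theta_0$. By the Marcinkiewicz–Zygmund inequality,
$$Y_1,\dots,Y_d\ \text{ i.i.d. and }\mathcal O(c)\quad\Longrightarrow\quad \bar Y=\mathbb EY_1+\mathcal O(c/\sqrt d).\tag{4}$$

An event concerning $N$ observations is *negligible* if its probability is $O(N^{-p})$ for every $p$. Variables whose moments grow polynomially in $N$ can be ignored on such an event. Since $m,d\le n$, all our error scales are at least a power of $1/n$.

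Every sequence $d$ has a subsequence that is constant or tends to infinity. It suffices to treat these two cases, and we write $a=\lim1/d\in[0,\frac12]$.

**Lemma A.1.** *Let $\mathbb Q$ be the empirical measure of $N$ observations and $\hat\theta$ their MLE. For each $j\ge1$,*
$$\sup_\Theta|(\mathbb Q-P_{\theta_0})\nabla^j\ell|=\mathcal O(N^{-1/2}),\qquad \hat\theta-\theta_0=I_{\theta_0}^{-1}\mathbb Qs(\theta_0)+\mathcal O(N^{-1}).$$

*Proof.* For $p>q$, Sobolev's inequality gives $\sup_\Theta|w|^p\le C\int_\Theta(|w|^p+|\nabla w|^p)$. Taking expectations and using (4) proves the first claim.

Compactness, identifiability and $I_\theta\succ0$ give ${\rm KL}(P_{\theta_0}\|P_t)\ge c|t-\theta_0|^2$. Since ${\rm KL}(P_{\theta_0}\|P_{\hat\theta})\le(\mathbb Q-P_{\theta_0})(\ell(\hat\theta)-\ell(\theta_0))$, we get
$$c\,|\hat\theta-\theta_0|\le\sup_\Theta|(\mathbb Q-P_{\theta_0})s|.\tag{5}$$
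So $\hat\theta-\theta_0=\mathcal O(N^{-1/2})$, and $\hat\theta$ is interior off a negligible event. Expanding $\mathbb Qs(\hat\theta)=0$ gives the second claim. ∎

**Lemma A.2.** *Suppose $\Phi$ is within $O(\delta)$ of $\theta\mapsto P_{\theta_0}s(\theta)$ in $C^1$ on a small fixed ball about $\theta_0$. For large $m$, it has exactly one zero $z$ in that ball, and $|z-\theta_0|=O(\delta)$. If $|\vartheta-\theta_0|=O(\delta)$, then $z$ is the zero nearest to $\vartheta$, and*
$$z-\vartheta=(I_{\theta_0}^{-1}+O(\delta))\,\Phi(\vartheta).$$

*Proof.* The map $\theta\mapsto\theta+I_{\theta_0}^{-1}\Phi(\theta)$ is a $\frac12$-contraction on the ball and moves $\theta_0$ by $O(\delta)$. On the segment from $\vartheta$ to $z$ we have $\nabla\Phi=-I_{\theta_0}+O(\delta)$. ∎

## B Calibrated Combination

The equation defining $t=t^k$ differs from the local likelihood equation by $\mathcal O(1/m)$ in $C^1$. Lemmas A.1 and A.2 give
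$$Z:=(t-\theta_0)/\epsilon=I_{\theta_0}^{-1}\mathbb Gs(\theta_0)+\mathcal O(\epsilon).$$
Let $A=\mathbb G\tilde R_{\theta_0}$. The entries of $\tilde R_{\theta_0}$ are orthogonal to the score. Hence, along any convergent sequence of true parameters, $(A,Z)$ converges in law and in all moments to a pair of independent centered Gaussians.

Define the Hermite tensors $H_j^t(u)=\exp(-\frac{m\tau}2\mathcal L_t)\,u^{\otimes j}$, and set
$$
\Delta(\theta)=\mathbb Ps(\theta)-\psi(\theta;T),\qquad D(h)=\epsilon^{-r-1}\Delta(\theta_0+\epsilon h),\qquad W(h)=\frac1{r!}A\big[H_r^{\theta_0}(h-Z)\big].
$$

**Lemma B.1.** *For $i=0,1,2$, with $h$ ranging over $(\Theta-\theta_0)/\epsilon$,*
$$\sup_\Theta|\nabla^i\Delta|=\mathcal O(\epsilon),\qquad \sup_h\frac{|\nabla^i(D-W)(h)|}{(1+|h|)^{r+1}}=\mathcal O(\epsilon).$$

*Proof.* Off a negligible event, $t$ is interior to $U'$ and $\mathbb Pg_t=(0,y)$. That event can be ignored, because the eigenvalue cutoff makes $\psi$ and its derivatives $\mathcal O(m)$. Consider the linear functional
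$$\lambda(w)=(\mathbb P-P_t)w-{\rm Cov}_t(w,g_t)\,{\rm Cov}_t(g_t)^{-1}(\mathbb P-P_t)g_t .$$
It vanishes on constants and on the coordinates of $g_t$, and $\Delta(\theta)=\lambda(s(\theta))$. Lemma A.1 and $t-\theta_0=\mathcal O(\epsilon)$ give
$$\sup_\Theta|\lambda(\nabla^j\ell)|=\mathcal O(\epsilon)\qquad(j\ge1).\tag{6}$$
This proves the first claim.

*Hermite form.* For $1\le|\alpha|\le r+1$, put
$$e_\alpha=\epsilon^{|\alpha|-r-2}\lambda(\partial^\alpha\ell(t)),\qquad \tilde e_\alpha=\epsilon^{|\alpha|-r-2}\lambda(g_{t,\alpha}).$$
Let $e^{(j)}$ and $\tilde e^{(j)}$ be the corresponding symmetric tensors of order $j$. By (2), the operator $\exp(\frac{m\tau}2\mathcal L_t)$ maps the polynomial $\sum_{j\le r}e^{(j+1)}[u^{\otimes j}]/j!$ to the same polynomial with $\tilde e$ in place of $e$. Taylor's formula at $t$ can therefore be written as
$$D(h)=\sum_{j=0}^r\frac1{j!}\,\tilde e^{(j+1)}\big[H_j^t(h-Z)\big]+{\rm rem}(h).\tag{7}$$
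By (6), $|\nabla^i{\rm rem}(h)|\le\mathcal O(\epsilon)|h-Z|^{r+1-i}$ for $i\le2$, with a factor that does not depend on $h$.

*Lower coefficients.* We claim that $\tilde e_\alpha=\mathcal O(\epsilon)$ for $|\alpha|\le r$. For $\alpha\in B$ we have $\tilde e_\alpha=0$. For the other indices we differentiate the linear relations among derivatives, as in Cartan's argument for higher fundamental forms (see Griffiths and Harris, 1979).

By (2) and $\tau\le\epsilon^2$,
$$\tilde e_\alpha=\sum_{|\omega|\le r+1-|\alpha|}w_\omega\,e_{\alpha+\omega},$$
where $w_0=1$ and the $w_\omega$ are bounded and do not depend on $\alpha$. This system is triangular, so $|e|\le C|\tilde e|$.

By regularity, for $|\alpha|\le r$ there are smooth coefficients on $U'$ such that
$$\partial^\alpha\ell(\theta)=c_\alpha(\theta)+\sum_{\beta\in B,\ |\beta|\le|\alpha|}c_{\alpha\beta}(\theta)\,\partial^\beta\ell(\theta).$$
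By continuity in $\theta$, this holds for all $x$ outside one null set. Apply $\partial^\omega$ at $t$, and then $\lambda$. Every term of order below $|\alpha+\omega|$ gains a factor $\epsilon$ in our scaling, so
$$e_{\alpha+\omega}=\sum_{\beta\in B,\ |\beta|=|\alpha|}c_{\alpha\beta}(t)\,e_{\beta+\omega}+O(\epsilon|e|).$$
Summing against $w_\omega$ gives $\tilde e_\alpha=\sum_\beta c_{\alpha\beta}(t)\tilde e_\beta+O(\epsilon|e|)=O(\epsilon|e|)$. Also $\tilde e^{(r+1)}=\mathcal O(1)$ by (6). Thus $|e|\le\mathcal O(1)+C\epsilon|e|$. It follows that $|e|=\mathcal O(1)$, which proves the claim.

*Top coefficient.* The regression coefficients are smooth in $(t,\tau)$, so $\tilde e^{(r+1)}=\epsilon^{-1}\mathbb P\tilde R_t+\mathcal O(\tau)$. By Lemma A.1,
$$(\mathbb P-P_{\theta_0})\tilde R_t=\epsilon A+\mathcal O(\epsilon^2).$$
The function $t\mapsto P_{\theta_0}\tilde R_t$ vanishes at $\theta_0$. Differentiating $P_t\tilde R_t=0$ shows that its derivative there is $-P_{\theta_0}[\tilde R_{\theta_0}\otimes s(\theta_0)]=0$. Hence $P_{\theta_0}\tilde R_t=\mathcal O(\epsilon^2)$ and $\tilde e^{(r+1)}=A+\mathcal O(\epsilon)$.

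Finally, the coefficients of $H_r^t-H_r^{\theta_0}$ are $\mathcal O(\epsilon)$. Substituting these estimates in (7) completes the proof. ∎

Since $\mathbb E_\theta\mathbb Ps(\theta)=0$, we have $b(\theta)=-\mathbb E_\theta\Delta(\theta)$. By (A1) we may differentiate under the integral, which gives
$$
b(\theta_0)=-\epsilon^{r+1}\mathbb ED(0),\qquad \nabla b(\theta_0)=-\epsilon^r\Big(\mathbb E\nabla D(0)+\mathbb E\big[D(0)\,\mathbb Gs(\theta_0)^T\big]\Big).
$$
By Lemma B.1, we may replace $D$ by $W$ in the three expectations. They then tend to zero, because $W$ is linear in $A$, whose limit is centered and independent of the score. This holds along every convergent sequence in the compact set $U$, so
$$\sup_U|b|=o(\epsilon^{r+1}),\qquad\sup_U|\nabla b|=o(\epsilon^r).\tag{8}$$

**Lemma B.2.** *If $\theta_0=\theta_m\to\theta^*$, then*
$$\sqrt d\,\epsilon^{-r-1}(\hat\theta^{\rm mle}-\hat\theta^{\rm cal})=\Xi+o_{L^2}(1),$$
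*where*
$$
\Xi=\begin{cases}d^{-1/2}\sum_kW_k(\bar Z)&\text{if $d$ is constant},\\[2pt] d^{-1/2}\sum_k\big(W_k(0)-\mathbb EW_k(0)\big)&\text{if }d\to\infty .\end{cases}
$$

*Proof.* We have $\Psi=\bar{\mathbb P}s-(\bar\Delta+b)$. By Lemma B.1 and (4),
$$\frac1d\sum_k\Big(\sup_\Theta|\Delta_k|+\sup_\Theta|\nabla\Delta_k|+|t^k-\theta_0|\Big)=O(\epsilon)+\mathcal O(n^{-1/2}).\tag{9}$$
As $\delta\ge n^{-1/4}$, this is at most $\delta$ outside an event of probability $O(n^{-p})$ for every $p$. Only an average is controlled here, so individual machines may fail. This is what allows $d$ to be arbitrary.

By (8), (9) and Lemma A.1, Lemma A.2 applies to $\Psi$ off a negligible event. Taking $\vartheta=\bar t$ identifies its zero as $\hat\theta^{\rm cal}$. Taking $\vartheta=\hat\theta^{\rm mle}$ gives
$$\hat\theta^{\rm mle}-\hat\theta^{\rm cal}=(\mathbf 1+o(1))\,(\bar\Delta+b)(\hat\theta^{\rm mle}),$$
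with a nonrandom bound on the $o(1)$. The exceptional event can be ignored, since $\Theta$ is bounded and $\Xi=\mathcal O(1)$.

Put $\hat h=(\hat\theta^{\rm mle}-\theta_0)/\epsilon=\mathcal O(d^{-1/2})$. By (8),
$$\sqrt d\,\epsilon^{-r-1}(\bar\Delta+b)(\hat\theta^{\rm mle})=\sqrt d\,\big(\bar D(\hat h)-\mathbb ED(0)\big)+o(1)\sqrt d\,|\hat h| .$$
If $d$ is constant, then $\hat h=\bar Z+\mathcal O(\epsilon)$ and $\mathbb ED(0)\to0$, so Lemma B.1 gives the result.

If $d\to\infty$, Lemma B.1 gives $\bar D(\hat h)=\bar D(0)+\nabla\bar D(0)\hat h+\mathcal O(1/d)$. Here $\nabla\bar D(0)=o(1)+\mathcal O(d^{-1/2})$ by (4). Only $\sqrt d(\bar D(0)-\mathbb ED(0))$ remains, and it equals $\Xi+\mathcal O(\epsilon)$ by (4) applied to $D_k(0)-W_k(0)$. ∎

**Proof of Theorem 4.4 (1)–(2).** For constant $d$, the limits of the $A_k$ are centered and independent of each other and of all the $Z_k$, so cross terms vanish. Also $\bar Z-Z_k\Rightarrow\mathcal N(0,(1-a)\mathbf 1)$. For $d\to\infty$, $\mathbb E|\Xi|^2$ is the variance of $W(0)$. In both cases $\mathbb E\Xi\to0$ and
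$$\mathbb E|\Xi|^2\to\frac1{(r!)^2}\,\mathbb E\Big|\tilde R_{\theta^*}\big[H_r(\sqrt{1-a}\,\xi)\big]\Big|^2,$$
where $H_r$ is the Hermite tensor for the variance $\lim m\tau$.

If $\tau=\sigma^2$, that variance is $1-a$, and the limit is $(1-a)^r\gamma_{r,K}^2$ by Lemma F.1 and (3). If $\tau=0$, the limit is $(1-a)^r\tilde\gamma_{r,K}^2$. The expansions follow from
$$\frac{\epsilon^{2r+2}}d\Big(1-\frac1d\Big)^r=\frac{(d-1)^r}{n^{r+1}} .$$
Lemma F.1 also gives $\tilde\gamma_{r,K}\ge\gamma_{r,K}$. For $q=1$, use $\mathbb E\xi^{2r}=(2r-1)!!$. ∎

## C KL-Averaging with Many Machines

**Proof of Theorem 4.6.** Here $b(\theta^*)=\mathbb E\,G(\hat\theta^1)$, where $G(t)=P_ts(\theta^*)$ is smooth and vanishes at $\theta^*$. Let $\zeta$ collect the averages $(\mathbb P-P_{\theta^*})\nabla^j\ell(\theta^*)$, $j\le4$. Expand the likelihood equation and substitute it into itself, bounding remainders by Lemma A.1. This yields
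$$G(\hat\theta^1)=\sum_{j=1}^4G_j(\zeta)+\mathcal O(\epsilon^5),$$
with fixed homogeneous polynomials $G_j$ of degree $j$. The moments of an i.i.d. average then give $b(\theta^*)=b_1/m+b_*/m^2+O(m^{-5/2})$. By (8), $b_1=0$.

Inequality (5) also holds for $\hat\theta^{\rm KL}$, with $\mathbb Q=d^{-1}\sum_kP_{\hat\theta^k}$. So by (9), $|\hat\theta^{\rm KL}-\theta^*|=O(\delta)$ off a negligible event, and $\hat\theta^{\rm KL}$ is a zero of $\Psi+b$. Lemma A.2 gives
$$\hat\theta^{\rm KL}-\hat\theta^{\rm cal}=(\mathbf 1+O(\delta))\,b(\hat\theta^{\rm cal}).$$
By (8), $|b(\hat\theta^{\rm cal})-b(\theta^*)|\le o(\epsilon)|\hat\theta^{\rm cal}-\theta^*|$, which has $L^2$ norm $o(\epsilon^2d^{-1/2})$. Together with Lemma B.2,
$$\hat\theta^{\rm KL}-\hat\theta^{\rm mle}=-\epsilon^2d^{-1/2}\big(\Xi+o_{L^2}(1)\big)+\epsilon^4\big(b_*+o_{L^2}(1)\big).$$
Take the mean square. Since $\mathbb E\Xi\to0$, the cross term is $o(\epsilon^6d^{-1/2})=o(\epsilon^4/d+\epsilon^8)$. ∎

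## D Rank of Smooth Summaries

Assume (A2) and take $\theta_0=\theta^*$. Weak convergence alone does not control conditional expectations. We obtain that control by slightly moving the data, following the superstructure method of Davydov et al. (1998).

Let $S$ be an $\mathbb R^K$-valued statistic of one block. Given a smooth, compactly supported matrix field $v(x)$ with $K$ columns, let $S(w)$ be the value of $S$ after each observation $x$ is moved to $x+\epsilon v(x)w$, where $|w|\le1$.

**Lemma D.1.** *Suppose $S=\mathbb G\chi+o_P(1)$, where $\chi$ is smooth and centered, with finite nonsingular covariance. Suppose that for every $v$, the map $w\mapsto S(w)$ is $C^1$ with probability tending to one, and*
$$\sup_{|w|\le1}\big|\nabla S(w)-P_{\theta^*}[(\nabla_x\chi)v]\big|=o_P(1).$$
*Then $S$ has rank at most $K$, with $V$ the span of the coordinates of $\chi$.*

*Proof.* The sample space is connected, so no nontrivial combination of the coordinates of $\chi$ has identically zero gradient. We can therefore choose $v$ with $P_{\theta^*}[(\nabla_x\chi)v]=\mathbf 1$. Let $w$ be uniform on the ball of radius $\eta$, independently of the data. We use two facts.

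(i) For large $m$ the move is a diffeomorphism, and it multiplies the density of one observation by $1+O(\epsilon\eta)$. The squared Hellinger distance for the whole block is then $O(\eta^2)$. So its law changes by $O(\eta)$ in total variation.

(ii) With probability tending to one, $w\mapsto S(w)$ is injective, has Jacobian $1+o(1)$, and differs uniformly from $S+w$ by $o(1)$. Given the data, the laws of $S(w)$ and $S+w$ thus differ by $o_P(1)$ in total variation.

Fix $g\perp V$, and let $[\cdot]_L$ denote clipping to $[-L,L]$. Choose $g'\in C_c^\infty$ with ${\rm Var}(g-g')\le\zeta^2$. The move changes $\mathbb Gg'$ by $O(\eta)$. For measurable functions $|\varphi_m|\le1$, put $\tilde\varphi_m(z)=\mathbb E\varphi_m(z+w)$. Replace $g$ by $g'$, apply (i) and (ii), and change back to $g$. This gives
$$\Big|\mathbb E\big[[\mathbb Gg]_L\,(\varphi_m-\tilde\varphi_m)(S)\big]\Big|\le2\zeta+C_{L,g'}\,\eta+o(1).$$

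For fixed $\eta$, the functions $\tilde\varphi_m$ are uniformly bounded and uniformly Lipschitz. The pair $(\mathbb Gg,S)$ converges to independent centered Gaussians, and clipping is odd. Hence $\mathbb E[[\mathbb Gg]_L\tilde\varphi_m(S)]\to0$.

Now let $\eta\to0$, $\zeta\to0$ and $L\to\infty$, in that order. We obtain $\mathbb E[\mathbb Gg\,\varphi_m(S)]\to0$. Taking $\varphi_m(S)={\rm sign}\,\mathbb E[\mathbb Gg|S]$ shows that $\mathbb E[\mathbb Gg|S]\to0$ in $L^1$. Uniform integrability of $(\mathbb Gg)^2$ gives convergence in $L^2$. ∎

By the chain rule, the lemma covers nondegenerate $C^1$ functions of averages of smooth square-integrable functions. We next apply it to our estimating equations.

**Proof of Theorem 4.4 (3).** Moving the data changes each $\mathbb P\nabla^j\ell$ by $O(\epsilon)$, uniformly in $\theta$ and $w$. By (5) and Lemma A.2, with probability tending to one, $T=(t,y)$ is for all $w$ the unique solution near $(\theta^*,0)$ of $\mathbb Pg_t-(0,y)=0$.

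The Jacobian of this equation in $(t,y)$ converges in probability, uniformly in $w$, to a block triangular matrix $J$ whose diagonal blocks are $-\mathbf 1$. Let $g_*$ be $g_{\theta^*}$ at $\tau=0$. The derivative of the equation in $w$ is $\epsilon\big(P_{\theta^*}[(\nabla_xg_*)v]+o_P(1)\big)$. By the implicit function theorem, Lemma D.1 applies to
$$S=\sqrt m\,\big(T-(\theta^*,0)\big),\qquad\chi=-J^{-1}g_* .$$
So the summary has rank at most $K$. Since $\tilde R_{\theta^*}\perp g_*$ and $A=\mathcal O(1)$, we also have $\mathbb E[A_k|T^k]\to0$ in every $L^p$.

Let $\mathcal F=\sigma(T^1,\dots,T^d)$. The $Z_k$ are $\mathcal F$-measurable, and $\mathbb E[A_k|\mathcal F]=\mathbb E[A_k|T^k]$. For constant $d$, Hölder's inequality gives $\mathbb E[\Xi|\mathcal F]\to0$ in $L^2$. For $d\to\infty$, independence gives
$$\mathbb E\big|\mathbb E[\Xi|\mathcal F]\big|^2\le\mathbb E\big|\mathbb E[W_1(0)|T^1]\big|^2\to0 .$$
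The best combination is $\mathbb E[\hat\theta^{\rm mle}|\mathcal F]$. By Pythagoras and Lemma B.2, it improves on $\hat\theta^{\rm cal}$ by
$$\mathbb E\big|\mathbb E[\hat\theta^{\rm mle}-\hat\theta^{\rm cal}|\mathcal F]\big|^2=o(\epsilon^{2r+2}/d).$$
This proves (3). ∎

When $\tau=0$, the conclusion is unchanged if the derivatives of order at most $r$ outside $B$ are also sent, because on the event $\{\hat\theta^k\in U'\}$ they are functions of $T^k$.

## E Lower Bound

We prove Theorem 4.3. Write $\mathbb E_h$ for expectation under $\theta^*+\epsilon h$. In this section $\mathbb G=\sqrt m(\mathbb P-P_{\theta^*})$, and derivatives without an argument are taken at $\theta^*$.

Let $\rho$ be the left side of the claimed inequality, and suppose it is finite. By a diagonal argument, pass to a subsequence along which
$$\limsup_m\ n\sigma^{-2r}\,\mathbb E_h|\hat\theta^f-\hat\theta^{\rm mle}|^2\le\rho\qquad\text{for every }h\in\mathbb R^q,$$
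and along which $d$ is constant or tends to infinity.

**Step 1: Redrawing one block.** Project $\hat\theta^f$ onto the ball of radius $\delta$ about $\theta^*$. For each fixed $h$, the global MLE lies in that ball off a negligible event, so the risk bound is preserved. Put
$$F=(\hat\theta^f-\theta^*)/\epsilon,\qquad S_k(u)=\sqrt m\,\mathbb P_ks(\theta^*+\epsilon u).$$
Off a negligible event, $\bar{\mathbb P}s(\hat\theta^{\rm mle})=0$ and $\bar{\mathbb P}\nabla^2\ell=-\mathbf 1+O(\delta)$ on the ball. Therefore
$$\mathbb E_h|\bar S(F)|^2\le d^{-1}\sigma^{2r}(\rho+o(1)).$$

Draw $\tilde X^k$ from the conditional law of $X^k$ given $T^k$ under the parameter $\theta^*+\epsilon h$, using fresh randomness. Given all the summaries, $F$ is fixed and the blocks are independent. The conditional variance of $\bar S(F)$ thus gives
$$\mathbb E_h|\bar S(F)|^2\ge\frac1{2d^2}\sum_k\mathbb E_h|S_k(F)-\tilde S_k(F)|^2 .$$
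So some machine, whose index we drop, satisfies
$$\tfrac12\,\epsilon^{-2r}\,\mathbb E_h|S(F)-\tilde S(F)|^2\le(1-a)^r\rho+o(1).\tag{10}$$
The machine may depend on $h$ and $m$. However, the law $Q_h$ of $(X,\tilde X)$ is the same for every machine.

Let $\mathbb D=\mathbb G-\tilde{\mathbb G}$. The risk bound implies $F=(\hat\theta^{\rm mle}-\theta^*)/\epsilon+o_P(1)$, so $F$ is tight. The two blocks have the same marginal law. Taylor's formula and Lemma A.1 give
$$
\epsilon^{-r}\big(S(F)-\tilde S(F)\big)=\Pi(F)+o_P(1),\qquad \Pi(u)=\sum_{j=0}^r\frac{\epsilon^{j-r}}{j!}\,\mathbb D\nabla^{j+1}\ell\,[u^{\otimes j}].\tag{11}
$$

**Step 2: The limit experiment.** Let $Z=\mathbb Gs$ and $\tilde Z=\tilde{\mathbb G}s$. At $h=0$, (10) and (11) show that $Z-\tilde Z\to0$ in probability.

Let $\Lambda_h$ be the likelihood ratio of one block. By Lemma A.1, $\log\Lambda_h(X)=h^TZ-|h|^2/2+o_P(1)$ under $Q_0$. The variables $\Lambda_h$ are uniformly integrable, since they and their limit have mean one. By Jensen's inequality,
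$$\mathbb E_0\big|\Lambda_h(\tilde X)-\mathbb E_0[\Lambda_h|T]\big|\le\mathbb E_0\big|\Lambda_h(\tilde X)-\Lambda_h(X)\big|\to0 .$$
Consequently, under $Q_0$,
$$\frac{dQ_h}{dQ_0}=\frac{\Lambda_h(X)\,\Lambda_h(\tilde X)}{\mathbb E_0[\Lambda_h|T]}=e^{h^TZ-|h|^2/2}+o_P(1).$$

The coefficients of $\Pi$ are not yet known to be tight. Write $\Pi=N\hat\Pi$, where $\hat\Pi$ has a coefficient vector of norm one, and regard $N$ as a point of the compact interval $[0,\infty]$. Put $Y=\mathbb D\nabla^{r+1}\ell$. Pass to a subsequence along which $(Z,N,\hat\Pi,Y)$ converges in law under $Q_0$. We keep the same letters for the limit.

We now use Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6). It says that if a statistic and the likelihood ratio converge jointly, and the limiting ratio has mean one, then the limit under the alternative is the original limit reweighted by that ratio. So under $Q_h$ our vector converges to its $Q_0$ limit reweighted by $e^{h^TZ-|h|^2/2}$. Denote the limiting expectation by $\mathbb E_h^\infty$.

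By Lemma A.1 and the independence of the other blocks, $F$ converges jointly with this vector to
$$F=aZ+(1-a)h+\sqrt{a(1-a)}\,\xi,$$
where $\xi$ is an independent standard normal vector. With the convention $\infty\cdot0=0$, the function $N^2|\hat\Pi(F)|^2$ is lower semicontinuous. Truncation and the portmanteau theorem, applied to (10) and (11), give
$$\tfrac12\,\mathbb E_h^\infty\big[N^2|\hat\Pi(F)|^2\big]\le(1-a)^r\rho\qquad\text{for every }h.\tag{12}$$

**Step 3: Averaging over the parameter.** Integrate (12) over $h\sim\mathcal N(0,\nu\mathbf 1)$. Under this mixture, $(Z,N,\hat\Pi,Y)$ has a positive continuous density $\varphi_\nu(Z)$ with respect to its law at $h=0$. Given this vector, $h$ is Gaussian with covariance $\frac\nu{1+\nu}\mathbf 1$. So $F$ is conditionally Gaussian with covariance $v_\nu\mathbf 1$, where
$$v_\nu=(1-a)^2\frac{\nu}{1+\nu}+a(1-a)\ \longrightarrow\ 1-a\qquad(\nu\to\infty).$$

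A nonzero polynomial vanishes only on a Lebesgue-null set. Hence $\hat\Pi(F)\ne0$ almost surely, and (12) forces $N<\infty$ almost surely. Thus the coefficients of $\Pi$ are tight under $Q_0$. By (11) and boundedness in $L^4$,
$$\mathbb D\nabla^j\ell\to0\ \text{ in }L^2(Q_0),\qquad1\le j\le r.\tag{13}$$
The limiting polynomial $N\hat\Pi$ has degree-$r$ part $Y[u^{\otimes r}]/r!$. Lemma F.1 and (12) now give
$$\frac{v_\nu^r}{2\,r!}\,\mathbb E_0^\infty\big[\varphi_\nu(Z)\,|Y|^2\big]\le(1-a)^r\rho .\tag{14}$$

**Step 4: Using the rank.** Let $V$ be as in Definition 4.2, and let $g\perp V$. Conditional independence given $T$ implies
$$\mathbb E_0[\mathbb Gg\cdot\tilde w]=\mathbb E_0\big[\mathbb E_0[\mathbb Gg|T]\,\tilde w\big]\to0\tag{15}$$
for any $L^2$-bounded sequence $\tilde w$ of functions of $\tilde X$. The same holds with the two blocks exchanged.

In particular, $\mathbb E_0[\mathbb Gg\,\mathbb De]\to\langle g,e\rangle$ for every $e\in L_0^2$. By (13), this limit is zero for $e\in V_r(\theta^*)$. Hence $V_r(\theta^*)\subset V$.

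Let $\varphi\ge0$ be bounded and continuous. We claim that
$$\mathbb E_0\big[\varphi(Z)\,\mathbb Dg\,\mathbb De\big]\to2\,\langle g,e\rangle\,\mathbb E\varphi(\xi).\tag{16}$$
Expand the product into four terms. In each we may exchange $\varphi(Z)$ and $\varphi(\tilde Z)$, by uniform integrability and $Z-\tilde Z\to0$. The two mixed terms vanish by (15). The other two each converge to $\langle g,e\rangle\mathbb E\varphi(\xi)$ by the central limit theorem, because $g$ is orthogonal to the score. This proves (16).

Now let $g$ be the tensor of residuals of $\nabla^{r+1}\ell$ on the constants and $V$. Apply (16) entrywise to the inequality $|Y|^2\ge2\langle Y,\mathbb Dg\rangle-|\mathbb Dg|^2$. Since $Y$ is bounded in $L^4$, we get
$$\mathbb E_0^\infty\big[\varphi(Z)|Y|^2\big]\ge2\,P_{\theta^*}|g|^2\ \mathbb E\varphi(\xi).$$
By monotone convergence this also holds for $\varphi_\nu$, which has mean one. Substitute it in (14) and let $\nu\to\infty$. The result is $\rho\ge P_{\theta^*}|g|^2/r!$.

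Finally, $g$ is the residual of $R$ on $V\ominus V_r(\theta^*)$, a space of dimension at most $K-K_r$. By the Eckart–Young theorem, projection onto such a space captures at most the sum of the $K-K_r$ largest eigenvalues of ${\rm Cov}(R)$. Therefore $P_{\theta^*}|g|^2\ge\sum_{i>K-K_r}\kappa_i$, and $\rho\ge\gamma_{r,K}^2$. ∎

## F Moments of Hermite Polynomials

**Lemma F.1.** *Let $u\sim\mathcal N(u_0,v\mathbf 1)$ with $v>0$, and let $Y$ be a symmetric tensor of order $r+1$. If $\Pi$ is an $\mathbb R^q$-valued polynomial of degree at most $r$ whose degree-$r$ part is $Y[u^{\otimes r}]/r!$, then*
$$\mathbb E|\Pi(u)|^2\ge\frac{v^r}{r!}|Y|^2 .$$
*Equality holds for $\Pi(u)=Y[H_r(u-u_0)]/r!$, where $H_r$ is the Hermite tensor for the variance $v$.*

*Proof.* The monic Hermite polynomials $H_\alpha(u-u_0)$ are orthogonal, with squared norms $\alpha!\,v^{|\alpha|}$. In this basis, the degree-$r$ component of the $i$-th coordinate of $\Pi$ is $\sum_{|\alpha|=r}Y_{i\alpha}H_\alpha/\alpha!$. Its squared norm is $v^r\sum_\alpha Y_{i\alpha}^2/\alpha!$.

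Each multi-index $\alpha$ corresponds to $r!/\alpha!$ entries of the tensor, so summing over $i$ gives $v^r|Y|^2/r!$. The components of lower degree contribute a nonnegative amount, which is zero in the stated case. ∎
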